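# Pulse-Limited Precision of Hamiltonian Learning under Unital Noise and Calibration Uncertainty

Claude

*Autonomous unpublished manuscript*

When state preparation and measurement are uncalibrated, a coupling in a quantum processor may be identifiable only because the noise must be completely positive. Pan *et al.* showed that such a coupling can have square-root stability. Confidence intervals from $N$ shots then shrink no faster than $N^{-1/4}$, under conditions that include uniform mixing. Here we bound what ideal single-qubit pulses can gain when uniform mixing fails. We study the expected length of uniformly valid intervals at a fixed unital reference whose preparation and readout channels have full Kraus rank and lie strictly inside the error budget. We assign a commutator depth $r$ to a gauge direction responsible for square-root stability. Depth zero forces length $\Omega(N^{-1/4})$ for any number of pulses. Depth $r\ge1$ forces length $\Omega(M^{-r/(2r+1)})$ for adaptive experiments with $M$ free-evolution segments in total, whatever their durations. For every $r\ge1$, a geometrically regular nearest-neighbor chain attains this bound. For regular square-root references whose Kossakowski kernel is spanned by Pauli labels, a linear test decides whether the optimal rate with unrestricted pulses is $N^{-1/4}$ or $N^{-1/2}$. In a two-qubit family, one added coherent term changes the optimal length from $\Theta(N^{-1/4})$ to $\Theta(N^{-1/2}+M^{-1/3})$ while leaving the stability exponent unchanged.

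## I. INTRODUCTION

Calibrating a quantum processor requires estimates of its couplings, together with error bars that can be trusted. Efficient estimators exist under suitable assumptions on the dynamics and on state preparation and measurement (SPAM) [1, 2]. With unknown SPAM, however, different physical models can produce identical data. This gauge freedom is familiar from gate-set tomography and Pauli-noise learning [3, 4]. For Markovian dynamics with trusted single-qubit controls, it was analyzed in Refs. [5, 6]. In particular, positivity can identify a Hamiltonian coefficient that is not gauge invariant [5].

Pan *et al.* [7] quantified the precision of this identification. At a geometrically regular reference, an error $\delta$ in the observable generator leaves an uncertainty of order $\delta$ or $\sqrt\delta$ in the coupling. In the second case, a gauge transformation moves the coupling by order $\theta$, and added noise of order $\theta^2$ restores positivity. They proved a lower bound $\Omega(N^{-1/4})$ on the expected interval length and attained it up to logarithms. The lower bound assumes that every controlled evolution contracts all traceless operators at a common rate. This excludes any reference with an observable that pulses can protect indefinitely. How far can the rate improve at such references, and how many pulses does the improvement cost?

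Here, we address this question by comparing the noise that a false gauge must add with the noise that the reference already generates. If $r$ commutators with the Hamiltonian suffice to produce the added noise from the reference jump operators, then a shot with $m$ free-evolution segments is exposed to it for an effective time $O(m^{2r/(2r+1)})$. For unital references with full-rank SPAM strictly inside the error budget, this gives a lower bound without any mixing assumption (Sec. III).

In the same setting, spin echoes give upper bounds. For regular square-root references with a Pauli-spanned kernel, we find exactly when the $N^{-1/4}$ law survives arbitrary local control. When it does not, the standard rate $N^{-1/2}$ returns (Sec. IV). We then construct regular references with each of the sharp exponents $1/3,2/5,3/7,\dots$ in the total number of segments (Sec. V). All have square-root stability. They are not uniformly mixing, so they are consistent with Ref. [7].

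Several ingredients have precedents. Dynamical decoupling [8] was proposed as a test for irreversible noise by Arenz *et al.* [9]. Coherence times growing as $m^{2/3}$ are known for spin baths [10], and limits imposed by pulse timing were studied in Ref. [11]. The relation between $r$ commutators and short-time decay of order $t^{2r+1}$ is known from hypocoercivity [12] and from Gaussian decoherence [13]. Conditions on the span of the jump operators also govern metrology with error correction [14]. Our contribution is to connect these mechanisms to the SPAM gauge, with lower bounds against all adaptive local protocols and matching intervals that are valid for arbitrary Markovian noise of bounded strength.

## II. MODEL AND EXPERIMENTAL COST

We adopt the model of Ref. [7] and count pulses as well as shots.

### A. Dynamics and protocols

On $n$ qubits, let $d=2^n$ and $\langle X,Y\rangle=\operatorname{Tr}(X^\dagger Y)/d$, with associated norm $\|X\|$. A generator has the canonical form

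$$
L(X)=-i[H,X]+\sum_{a,b\ne I}C_{ab}\Big(P_aXP_b-\tfrac12\{P_bP_a,X\}\Big),\qquad H=\tfrac12\sum_{a\ne I}h_aP_a, \tag{1}
$$

where the $P_a$ are Pauli strings. It is physical when its Kossakowski matrix satisfies $C\succeq0$. We identify a vector $(v_a)$ with the operator $\sum_av_aP_a$, so the range of $C$ is the span of the jump operators $V_j$. The target is one coefficient $h_P$.

A model is a triple $(L,A,B)$, where $A$ and $B$ are fixed preparation and readout channels. The inference class contains every physical model with

$$
\|L\|_{2\to2}\le\gamma,\qquad \|A-\mathrm{id}\|_\diamond+\|B-\mathrm{id}\|_\diamond\le\varepsilon, \tag{2}
$$

where $0<\varepsilon<1$. We put $l=1-\varepsilon$. Candidates may be nonunital and nonlocal.

A shot prepares a product state, applies $A$, evolves, applies $B$, and makes a rank-one projective product measurement. The evolution consists of $m\ge1$ *segments* $e^{tL}$ of arbitrary durations $t\ge0$. Layers of trusted instantaneous single-qubit unitaries act before, between, and after the segments. Settings may depend on earlier outcomes.

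Fix $0<\alpha<1/2$. An interval is *uniformly valid* if it covers $h_P$ with probability at least $1-\alpha$ throughout the class. For a reference $(L_0,A_0,B_0)$ and $N\le M\le\infty$, define

$$
\mathcal R(N,M)=\inf\mathbb E_0|I|. \tag{3}
$$

The infimum is over uniformly valid procedures that use at most $N$ shots and $M$ segments on every run.

**Standing assumptions.** The reference is unital, $L_0(I)=0$. It satisfies both inequalities in Eq. (2) strictly, and $A_0,B_0$ have positive definite Choi matrices.

In the examples, $A_0=B_0$ is global depolarization with probability $\varepsilon/8$. Constants in $O,\Omega,\Theta$ and $\lesssim$ may depend on the reference, $n,\gamma,\varepsilon,\alpha$ and $r$, but not on $N,M,m$ or the candidate model.

### B. Gauge directions

Let $x=(x_s)$ be a real vector indexed by nonempty sets of qubits. The map $W(x)$ multiplies each Pauli string of support $s$ by $x_s$ and annihilates $I$. The gauge transformation $S_x=e^{W(x)}$ commutes with all controls. Expand the Kossakowski matrix and target of $S_xL_0S_x^{-1}$ as

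$$
\widetilde C(x)=C_0+C_1(x)+C_2(x)+O(|x|^3),\qquad \widetilde h_P(x)=h_{P,0}+\ell_P(x)+O(|x|^2).
$$

Let $D(x)$ and $Q_2(x)$ be the compressions to $\ker C_0$ of $C_1(x)$ and $C_2(x)-C_1(x)C_0^+C_1(x)$, where $C_0^+$ is the pseudoinverse. We call $x$ a *witness* if

$$
D(x)=0,\qquad \ell_P(x)\ne0. \tag{4}
$$

Under the standing assumptions, geometric regularity in the sense of Ref. [7] reduces to three conditions.

(R1) If $\max_s|x_s|\le\log(1/l)$ and $\widetilde C(x)\succeq0$, then $S_xL_0S_x^{-1}=L_0$.

(R2) If $D(x)\succeq0$, then $D(x)=0$.

(R3) If $D(u)=0$ and $[W(u),L_0]\ne0$, then $\sup_v\lambda_{\min}[D(v)+Q_2(u)]<0$.

By Theorem 1 of Ref. [7], a regular reference has square-root stability exactly when it has a witness.

## III. A LOWER BOUND FROM COMMUTATOR DEPTH

Let $\mathcal B_r$ be the unital $*$-algebra generated by the operators $\operatorname{ad}_{H_0}^k(V_j)$ with $0\le k\le r$, where the $V_j$ are the reference jumps. For a unital $*$-algebra $\mathcal B$, let $\Pi_{\mathcal B}$ be the orthogonal projection onto its commutant.

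We say that $x$ has *depth at most $r$* if some unital $*$-subalgebra $\mathcal B\subseteq\mathcal B_r$ satisfies

$$
[\Pi_{\mathcal B},W(x)]=0,\qquad \operatorname{range}\widetilde C(\theta x)\subseteq\mathcal B\quad\text{for all }\theta. \tag{5}
$$

The first condition is automatic when $\mathcal B$ is spanned by Pauli strings.

**Theorem 1** (Depth limits precision). *Under the standing assumptions, suppose that a witness has depth at most $r$, and put $\kappa=r/(2r+1)$.*

*(i) Every uniformly valid procedure with $N$ shots of at most $m$ segments each has $\mathbb E_0|I|=\Omega(m^{-\kappa}N^{-1/4})$.*

*(ii) If $r=0$, then $\mathcal R(N,\infty)=\Omega(N^{-1/4})$.*

*(iii) If $r\ge1$, then $\mathcal R(N,M)=\Omega(M^{-\kappa})$.*

The proof is in Appendix B. It allows conserved quantities and unbounded evolution times, and it does not require regularity. Uniform mixing forces $\mathcal B_0$ to be the full matrix algebra, so the mixing references of Ref. [7] have depth zero. More generally, the least $r$ for which $\mathcal B_r$ is the full algebra is the hypocoercivity index [12] of $-L_0$ on traceless operators. The depth of a witness can be smaller than this index.

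The exponent reflects a competition between short and long segments. Segments shorter than $\tau\le1$ provide total exposure at most $m\tau$ to the added noise. Longer segments provide exposure only by losing norm to the reference noise, which limits their total to $O(\tau^{-2r})$. The two bounds balance at $\tau=m^{-1/(2r+1)}$.

The depth is at most one in a common physical situation.

**Proposition 1** (Noise on the miscalibrated qubits). *Let $F$ be a set of qubits whose single-qubit Pauli operators all lie in $\mathcal B_0$. If $x_s$ depends only on $s\cap F$ and vanishes when $s\cap F=\varnothing$, then $x$ has depth at most one.*

Thus, if a witness acts only on qubits that carry depolarizing noise, no protocol beats $M^{-1/3}$, however well the other qubits are isolated.

## IV. WHEN PULSES RESTORE THE STANDARD RATE

Call a label $a$ *occupied* if $(C_0)_{aa}>0$. Let $\mathcal G$ be the group generated by the occupied labels, ignoring phases. We call a witness *confined* if

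$$
C_1(x)_{ab}=0\qquad\text{whenever } b\notin\mathcal G. \tag{6}
$$

Whether a confined witness exists is a question of linear algebra.

**Theorem 2** (Criterion for the quarter-power law). *Under the standing assumptions, let the reference be regular with square-root stability, and let $\ker C_0$ be spanned by Pauli labels.*

*(a) If some witness is confined, then $\mathcal R(N,M)=\Theta(N^{-1/4})$ for all $N\le M\le\infty$.*

*(b) If no witness is confined, then*

$$
N^{-1/2}\lesssim\mathcal R(N,M)\lesssim N^{-1/2}+M^{-1/3}. \tag{7}
$$

*In case (b), if some witness has depth at most one, then $\mathcal R(N,M)=\Theta(N^{-1/2}+M^{-1/3})$.*

In case (b), a candidate that fits the measured generator with a wrong coupling must have noise on a label outside $\mathcal G$. That noise flips a Pauli observable which commutes with every reference jump. An echo protects this observable from the Hamiltonian but cannot protect it from the additional jumps. A surviving echo therefore excludes the candidate.

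Appendix C turns such echoes into intervals without logarithmic losses, using total evolution time $O(N)$. Appendix D proves the theorem.

## V. REFERENCES THAT ATTAIN THE BOUNDS

### A. A cube-root law on two qubits

We modify the two-qubit reference of Ref. [7] by removing the transverse noise on the second qubit and adding a coherent $ZX$ term. The target is $h_{ZZ}$, and

$$
H_0=\tfrac1{20}ZZ+\tfrac J2ZX. \tag{8}
$$

The matrix $C_0$ has diagonal entries $1/10$ on $XI,YI,ZI,IZ$ and $1/50$ on $YZ$. Its only other nonzero entries are $(C_0)_{XI,YZ}=(C_0)_{YZ,XI}=1/100$.

**Corollary 1** (One coherent term changes the rate). *For every real $J$, this reference is regular and has square-root stability. For fixed $J$,*

$$
\mathcal R(N,M)=\begin{cases}\Theta(N^{-1/4}),&J=0,\\ \Theta(N^{-1/2}+M^{-1/3}),&J\ne0.\end{cases} \tag{9}
$$

A false gauge on the first qubit converts part of the $ZX$ interaction into irreversible flips of the second. Echoes with $IZ$ pulses refocus the coherent part and expose these flips. For $J\ne0$, expected length $\eta$ is reached with $O(\eta^{-2})$ shots and $O(\eta^{-3})$ segments, and both orders are necessary. With a bounded number of pulses per shot, Theorem 1(i) requires $\Omega(\eta^{-4})$ shots, however long each shot lasts.

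### B. A chain for every depth

Fix $r\ge1$, and let $\nu=\lceil r/2\rceil$ and $n=\nu+2$. Number the Jordan–Wigner strings

$$
X_3,\ Y_3,\ Z_3X_4,\ Z_3Y_4,\ \dots,\ Z_3\cdots Z_{n-1}Y_n,\ Z_3\cdots Z_n
$$

in reverse order as $\xi_{2\nu},\dots,\xi_0$. They anticommute pairwise, and their product is proportional to $I$. Set

$$
H_0=\frac i2\sum_{j=0}^{r-1}\xi_j\xi_{j+1}, \tag{10}
$$

and take the following Hermitian jumps, each at unit rate:

$$
V=\frac{X_1+Y_1Z_2}{\sqrt2},\qquad Z_2,\qquad Z_1\xi_j\quad(r\le j\le2\nu). \tag{11}
$$

All terms are nearest-neighbor on the line $2,1,3,4,\dots,n$. The target is $h_{Z_1Z_2}$.

**Theorem 3** (Sharpness at every depth). *For every $r\ge1$, this reference is regular, has square-root stability, and has a witness of depth at most $r$. Moreover,*

$$
\mathcal R(N,M)=\Theta\big(M^{-r/(2r+1)}\big)\qquad\text{for } M^{2r/(2r+1)}\le N\le M. \tag{12}
$$

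The observable $V\xi_0$ commutes with all jumps and needs $r$ hops along the chain before the noise reaches it. A false gauge adds $Z_1$ noise, which damps it immediately. Appendix E gives the proof.

## VI. DISCUSSION

The stability exponent of a coupling does not by itself determine the precision of controlled experiments. Among regular references with square-root stability, the optimal exponent in the number of segments takes each of the values $1/4,1/3,2/5,3/7,\dots$. Under our standing assumptions, the lower bound of Ref. [7] extends from uniform mixing to depth zero. Within the Pauli-spanned class of Theorem 2, it extends no further.

The improvements rely on exact structure of the reference noise. Adding depolarizing noise of any strength to every qubit preserves each witness and makes its depth zero, so the asymptotic $N^{-1/4}$ lower bound returns. We have not determined the crossover between these regimes or the effect of imperfect pulses. Our constants are also not uniform in $n$.

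Two further questions remain open. For general kernels, depth gives only a lower bound, because local pulses may be unable to refocus the Hamiltonian. For nonunital references, the contraction of the Hilbert–Schmidt norm used in Theorem 1 is unavailable.

## Appendix A: Facts used from earlier work

We use four facts from Ref. [7]. Write $\mathcal A_p=-i[P_p/2,\cdot\,]$.

*Twirled responses* (Appendices A2 and C of Ref. [7]). Fix Pauli strings $Q,R$ and a controlled evolution $\mathcal P$. A single randomized shot gives a $\pm1$ outcome with mean $a_Qb_R\langle R,\mathcal P(Q)\rangle$. The gains are the eigenvalues of the twirled SPAM channels $\bar A,\bar B$, and they satisfy $a_Q,b_Q,a_Qb_Q\in[l,1]$. For a candidate model we put $G=\bar BL\bar B^{-1}$ and $\delta=\|G-G_0\|_{\max}$, the largest difference of Pauli-basis entries.

*Sectors* (Appendices A3 and A4 of Ref. [7]). Every Hermiticity-preserving, trace-annihilating map has a unique form (1) with Hermitian $C$. This $C$ is the nonidentity block of the coefficients in the expansion $\sum_{a,b}\chi_{ab}P_a(\cdot)P_b$. The *sector* $p$ consists of $h_p$ and the entries $C_{ab}$ with $P_aP_b\propto P_p$. Gauge transformations act on each sector separately and fix the diagonal of $C$. A self-adjoint map has zero Hamiltonian. Since $\mathcal A_p$ is skew-adjoint, this applies to $[W(x),\mathcal A_p]$.

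*Local form of candidates* (Appendix D of Ref. [7]). At a regular reference there is $\delta_0>0$ such that every candidate with $\delta\le\delta_0$ satisfies $L=S_{z+y}L_0S_{z+y}^{-1}+O(\delta)$, where $D(z)=0$, $|z|=O(\sqrt\delta)$ and $|y|=O(\delta)$. Expanding gives

$$
L=L_0+[W(z),L_0]+O(\delta),\qquad D(z)=0,\quad |z|=O(\sqrt\delta). \tag{A1}
$$

The target is bounded on the class. Hence the target estimates derived from Eq. (A1) below hold trivially when $\delta>\delta_0$.

*Two-qubit coefficients* [Eq. (G1) of Ref. [7]]. Suppose that the $ZZ$ sector consists of $h_{ZZ}=h$ and a real entry $C_{XI,YZ}=k$. Put $\phi=x_{12}-x_1$ and $\psi=x_{12}-x_2$. Up to Hermitian conjugates, the transformed sector consists of

$$
\begin{aligned}
\widetilde h_{ZZ}&=\tfrac h2(\cosh\phi+\cosh\psi)+k\sinh\psi,\\
\widetilde C_{XI,YZ}&=\tfrac k2(\cosh\phi+\cosh\psi)+\tfrac h4\sinh\psi,\\
\widetilde C_{YI,XZ}&=\tfrac k2(\cosh\phi-\cosh\psi)-\tfrac h4\sinh\psi,\\
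\widetilde C_{ZI,IZ}&=\tfrac{ih}4(\cosh\psi-\cosh\phi)+\tfrac{ik}2\sinh\psi,\\
\widetilde C_{IX,ZY}&=-\widetilde C_{IY,ZX}=\tfrac h4\sinh\phi,\\
\widetilde C_{XY,YX}&=-\widetilde C_{XX,YY}=\tfrac{ik}2\sinh\phi.
\end{aligned}\tag{A2}
$$

## Appendix B: Proof of the depth bound

We first bound the exposure of a trajectory to the added noise, then construct an alternative model and compare outcome laws.

### 1. Exposure of a controlled trajectory

We work on the real Hilbert space of Hermitian operators. Put $\Gamma=-(L_0+L_0^\dagger)/2$. Unitality says that $\sum_jV_jV_j^\dagger=\sum_jV_j^\dagger V_j$, which gives

$$
\langle X,\Gamma X\rangle=\tfrac12\sum_j\|[V_j,X]\|^2. \tag{B1}
$$

Thus $\Gamma\succeq0$, and $\ker\Gamma$ is the Hermitian part of the commutant of $\mathcal B_0$. On this kernel, $L_0=-i\operatorname{ad}_{H_0}$.

**Lemma 1** (Exposure). *Let $\mathcal B\subseteq\mathcal B_r$ and $\Pi^\perp=\mathrm{id}-\Pi_{\mathcal B}$. Let a Hermitian $X(t)$ evolve through $m$ segments generated by $L_0$, separated by unitary conjugations. Then*

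$$
\int\|\Pi^\perp X(t)\|^2\,dt\lesssim m^{2r/(2r+1)}\|X(0)\|^2, \tag{B2}
$$

*uniformly in the durations and unitaries. The same holds for $L_0^\dagger$.*

*Proof.* Suppose that $\Gamma L_0^kX=0$ for $0\le k\le r$. By induction, $L_0^kX=(-i\operatorname{ad}_{H_0})^kX$ for these $k$, and each of these operators commutes with all jumps. Hence $[V_j,e^{-itH_0}Xe^{itH_0}]=O(t^{r+1})$. Conjugating gives $[e^{itH_0}V_je^{-itH_0},X]=O(t^{r+1})$. So $X$ commutes with $\mathcal B_r$, and $\Pi^\perp X=0$. In finite dimension, this inclusion of kernels implies

$$
\|\Pi^\perp X\|^2\lesssim\sum_{k=0}^r\|\Gamma^{1/2}L_0^kX\|^2\qquad\text{for all Hermitian }X. \tag{B3}
$$

Consider a segment of length $0<\tau\le1$, and put $y(t)=\Gamma^{1/2}e^{tL_0}X$. Let $f$ be the characteristic polynomial of $L_0$, of degree $g=d^2$. Each component of $Y(s)=y(\tau s)$ solves the scalar differential equation with characteristic polynomial $\tau^gf(\lambda/\tau)$. This polynomial is monic, and its coefficients are continuous on $0\le\tau\le1$.

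For a scalar solution, $\int_0^1|Y^{(k)}|^2ds$ is a quadratic form in its $g$ initial values, continuous in $\tau\in[0,1]$. For $k=0$ the form is positive definite. By compactness, $\int_0^1\|Y^{(k)}\|^2\lesssim\int_0^1\|Y\|^2$ for $k\le r$, uniformly in $\tau$. Rescaling and using Eq. (B3) gives

$$
\int_0^\tau\|\Pi^\perp e^{tL_0}X\|^2dt\lesssim\tau^{-2r}\int_0^\tau\|y\|^2dt=\tfrac12\tau^{-2r}\big(\|X\|^2-\|e^{\tau L_0}X\|^2\big). \tag{B4}
$$

A segment longer than one can be split into pieces with lengths in $[1/2,1]$. It therefore obeys Eq. (B4) with $\tau^{-2r}$ replaced by a constant.

Set $\tau_*=m^{-1/(2r+1)}$. The norm never increases, so segments shorter than $\tau_*$ contribute at most $m\tau_*\|X(0)\|^2$. The losses of squared norm sum to at most $\|X(0)\|^2$, so the remaining segments contribute $O(\tau_*^{-2r})\|X(0)\|^2$. This proves Eq. (B2).

Finally, $L_0^\dagger$ is a unital generator with Hamiltonian $-H_0$ and jumps $V_j^\dagger$. It has the same algebra $\mathcal B_r$. ∎

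### 2. Proof of Theorem 1

*The alternative.* Let $x$ and $\mathcal B$ satisfy Eqs. (4) and (5), and write $\Pi=\Pi_{\mathcal B}$. For a unit vector $w$, let $t$ be the norm of its component in the range of $C_0$. Since $D(x)=0$, there are positive constants such that, for small $\theta>0$,

$$
w^\dagger\widetilde C(\theta x)w\ge c_1t^2-c_2\theta t-c_3\theta^2\ge-c_4\theta^2.
$$

The projection $\Pi$ is the Haar average of $U(\cdot)U^\dagger$ over the unitary group of $\mathcal B$. These unitaries span $\mathcal B$. Hence $\Pi-\mathrm{id}$ has a positive semidefinite Kossakowski matrix whose range is the traceless part of $\mathcal B$. It is self-adjoint, so its Hamiltonian vanishes. By Eq. (5), for $q=c_5\theta^2$ with $c_5$ large enough,

$$
L_\theta=S_{\theta x}L_0S_{\theta x}^{-1}-q\Pi^\perp=S_{\theta x}(L_0-q\Pi^\perp)S_{\theta x}^{-1} \tag{B5}
$$

is physical. For small $\theta$, its target differs from $h_{P,0}$ by at least $|\ell_P(x)|\theta/2$.

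The standing assumptions place $(L_\theta,S_{\theta x}A_0,B_0S_{\theta x}^{-1})$ in the inference class for small $\theta$. The gauge maps cancel in every experiment, so this model has the outcome laws of $(L_0-q\Pi^\perp,A_0,B_0)$.

*One shot.* Fix an input $\rho$, controls with $m$ segments, and an outcome projector $E$. Let $X_0(t)$ and $X_q(t)$ start from $A_0(\rho)$ and evolve under $L_0$ and $L_0-q\Pi^\perp$, with the same pulses. Their difference $\Delta=X_q-X_0$ obeys

$$
\tfrac12\tfrac{d}{dt}\|\Delta\|^2\le-q\langle\Delta,\Pi^\perp X_q\rangle.
$$

Pulses preserve $\|\Delta\|$, and $\Delta(0)=0$. Integration gives $\int\|\Pi^\perp X_q\|^2\le\int\langle\Pi^\perp X_0,\Pi^\perp X_q\rangle$. By Cauchy–Schwarz,

$$
\int\|\Pi^\perp X_q\|^2dt\le\int\|\Pi^\perp X_0\|^2dt.
$$

Let $Y(t)$ be the effect $B_0^\dagger(E)$ propagated backward under the reference. Duhamel's formula, Cauchy–Schwarz, and Lemma 1 give

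$$
|p_\theta(E)-p_0(E)|=qd\,\Big|\int\langle\Pi^\perp Y,\Pi^\perp X_q\rangle\,dt\Big|\lesssim\theta^2m^{2\kappa}. \tag{B6}
$$

Bounding both trajectories in $L^2$ is the device of Kato's smooth perturbations [15].

*Many shots.* Since $B_0$ has a positive definite Choi matrix, all reference outcome probabilities exceed a common $p_*>0$. Therefore

$$
D_{\rm KL}(p_\theta\|p_0)\le p_*^{-1}\sum_E|p_\theta(E)-p_0(E)|^2\lesssim\theta^4m^{4\kappa}.
$$

By the chain rule, an adaptive protocol has total relative entropy $O\big(\theta^4\,\mathbb E_\theta\sum_im_i^{4\kappa}\big)$, where shot $i$ has $m_i$ segments. The sum is at most $Nm^{4\kappa}$ in case (i) and at most $N$ in case (ii). In case (iii), $4\kappa\ge1$, so it is at most $M^{4\kappa}$.

Choose $\theta$ to be a small constant times the claimed rate. Pinsker's inequality then bounds the total variation distance by $(1-2\alpha)/2$. Under the reference, a uniformly valid interval contains both target values with probability at least $(1-2\alpha)/2$. Its expected length is thus $\Omega(\theta)$. ∎

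### 3. Proof of Proposition 1

The algebra $\mathcal B_1$ contains all operators on $F$, so it is the tensor product of the full algebra on $F$ with an algebra on the other qubits. Its commutant projection is complete depolarization on $F$ tensored with a map on the other qubits. This commutes with $W(x)$, which acts only on $F$ and is Pauli diagonal.

The Leibniz rule gives $[H_0,\mathcal B_0]\subseteq\mathcal B_1$. Let $H'$ be the average of $\sigma H_0\sigma$ over Pauli strings $\sigma$ on $F$. Then $H'$ acts trivially on $F$. The difference $H_0-H'$ is the average of $\sigma[\sigma,H_0]$, so it lies in $\mathcal B_1$.

The map $-i[H',\cdot\,]$ commutes with $S_{\theta x}$ and has no Kossakowski part. The rest of $L_0$ and the maps $S_{\theta x}^{\pm1}$ are sums of maps $X\mapsto YXY'$ with $Y,Y'\in\mathcal B_1$. Such sums are closed under composition. Hence Eq. (5) holds with $\mathcal B=\mathcal B_1$. ∎

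## Appendix C: From echoes to confidence intervals

### 1. Echo experiments

An echo is specified by Pauli strings $U,Q$, a group $\mathcal T$ of Pauli labels, a spacing $0<\tau\le1$, and an integer $m\ge1$. One cycle is

$$
\Phi=\operatorname{Ad}_Ue^{\tau L}\operatorname{Ad}_Ue^{\tau L},\qquad \operatorname{Ad}_U(X)=UXU^\dagger. \tag{C1}
$$

We apply $m$ cycles and conjugate each by an independent uniform element of $\mathcal T$. Let $\bar\Phi$ be the averaged cycle. This shot has $2m$ segments and gives a $\pm1$ outcome with mean

$$
a_Qb_Q\langle Q,\bar\Phi^m(Q)\rangle. \tag{C2}
$$

The next lemma holds for every candidate, including nonunital ones. Put $K=-iH-\frac12\sum_{a,b}C_{ab}P_bP_a$. For a label $e$ with $C_{ee}>0$, put $V_e=C_{ee}^{-1/2}\sum_aC_{ae}P_a$.

**Lemma 2** (A surviving echo bounds a jump). *Let $u,v$ be Hermitian unitaries, and let the Pauli string $R$ anticommute with $u$. Uniformly over the class,*

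$$
|\langle R,V_e\rangle|\lesssim\tau\|[K,V_e]\|+\sqrt{\frac{1-\langle v,\Phi(u)\rangle}{\tau}}. \tag{C3}
$$

*Proof.* For any Kraus representation of $\Phi$, trace preservation gives

$$
2-2\langle v,\Phi(u)\rangle=\sum_E\|vE-Eu\|^2. \tag{C4}
$$

The Schur complement $(C_{ab}-C_{ae}C_{eb}/C_{ee})_{a,b}$ is positive semidefinite. Hence $V_e$ can be taken as one of the jumps of $L$, and $\|V_e\|^2\le\operatorname{Tr}C\lesssim1$.

Expand both exponentials in Eq. (C1) in the number of jumps. The resulting Kraus family contains the no-jump operator $E_\varnothing=Ue^{\tau K}Ue^{\tau K}$. With measure $ds$ on $[0,\tau]$, it also contains

$$
E_s=E_\varnothing Y_s,\qquad Y_s=e^{-sK}V_ee^{sK}.
$$

These operators satisfy

$$
E_\varnothing[u,Y_s]=(vE_s-E_su)-(vE_\varnothing-E_\varnothing u)Y_s.
$$

Both $E_\varnothing^{-1}$ and $Y_s$ are uniformly bounded, and all terms in Eq. (C4) are nonnegative. Therefore

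$$
\int_0^\tau\|[u,Y_s]\|^2ds\lesssim1-\langle v,\Phi(u)\rangle.
$$

Since $uRu=-R$, we have $\|[u,Y_s]\|=\|Y_s-uY_su\|\ge2|\langle R,Y_s\rangle|$. Also, $\|Y_s-V_e\|\lesssim\tau\|[K,V_e]\|$. Choosing $s$ where the integrand is at most its average proves Eq. (C3). ∎

### 2. Construction of the interval

**Lemma 3** (Intervals without logarithmic losses). *(a) At a regular reference, $\mathcal R(N,N)\lesssim N^{-1/4}$.*

*(b) Fix $0<\kappa\le1/2$ and an integer $k$. Suppose that for each $m\ge1$ there are $k$ echoes of $m$ cycles with the following property: every candidate whose $k$ means are within $l/8$ of the reference means obeys*

$$
|h_P-h_{P,0}|\lesssim\delta+m^{-\kappa}. \tag{C5}
$$

*Then $\mathcal R(N,M)\lesssim N^{-1/2}+M^{-\kappa}$.*

*Proof.* For bounded $N$, return the whole target range. We may thus assume that $N$ is large.

*Estimating the generator.* Put $t_0=l/(4\gamma)$ and $T(t)=\bar Be^{tL}\bar A$. Use $\lfloor N/2\rfloor$ single-segment shots to estimate all entries of $T(0)$ and $T(t_0)$. Retain the candidates that agree with every estimate to within $c_1N^{-1/2}$. By Hoeffding's inequality [16], for $c_1$ large enough the true model is discarded with probability at most $\alpha/2$.

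We have $T(t_0)T(0)^{-1}=e^{t_0G}$, where $T(0)$ is diagonal with entries in $[l,1]$. Also $\|t_0G\|_{2\to2}\le1/4$, so $e^{t_0G}$ lies within $1/2$ of the identity. The logarithm series is Lipschitz on that ball and returns $t_0G$. Every retained candidate therefore has $\delta\le\widehat\delta$, where $\widehat\delta$ is a constant times the sum of $N^{-1/2}$ and the largest deviation of the estimates from their reference values. In particular, $\mathbb E_0\widehat\delta\lesssim N^{-1/2}$.

Return the smallest closed interval containing the retained targets, or a single point if there are none. At a regular reference, Eq. (A1) gives $|h_P-h_{P,0}|\lesssim\sqrt\delta$. Jensen's inequality then proves (a).

*Adding echoes.* For (b), we may reduce $M$ to at most $\lceil N^{1/(2\kappa)}\rceil$. We repeat shorter experiments more often, as in robust phase estimation [17]. Set $m_j=\lfloor c_2M2^{-j}\rfloor$ for $j=1,\dots,j_{\max}$, where $j_{\max}$ is the last index with $m_j\ge1$. At level $j$, run each of the $k$ echoes with $m_j$ cycles $c_3j$ times.

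Call a level successful if all its empirical means are within $l/16$ of the true means. For a large enough integer $c_3$, level $j$ fails with probability at most $\alpha4^{-j}$ under every model. The echoes use at most $4kc_2c_3M$ segments, which is at most $M/2$ for small $c_2$. They use $O(\log^2N)\le N/2$ shots.

Now retain only those candidates that also agree with every empirical echo mean to within $l/16$. The true model is discarded with probability at most $\alpha/2+\alpha/3$, so the interval is uniformly valid.

At the reference, let $j_*$ be the first successful level, or $j_{\max}+1$ if there is none. Equation (C5) gives

$$
|I|\lesssim\widehat\delta+(2^{j_*}/M)^\kappa.
$$

When no level succeeds, this follows instead from $2^{j_{\max}+1}>c_2M$ and boundedness of the target. Since $\Pr_0(j_*\ge j)\le4^{1-j}$, the expectation of $2^{\kappa j_*}$ is bounded. This proves (b). ∎

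In both applications below, $m\tau\lesssim m^{2\kappa}$. The total evolution time is then $O(N+\sum_jjm_j^{2\kappa})=O(N)$.

## Appendix D: Pauli-spanned kernels

### 1. Proof of Theorem 2

The range of $C_0$ is spanned by the occupied labels, so $\mathcal B_0=\operatorname{span}\mathcal G$. A sector $p\notin\mathcal G$ of $L_0$ consists of $h_p\mathcal A_p$ alone. We also use that a Pauli label lies in $\mathcal G$ exactly when it commutes with every Pauli string that commutes with $\mathcal G$.

*A confined witness has depth zero.* Let $x$ be confined and write $W=W(x)$. For $p\notin\mathcal G$, every pair in sector $p$ has a label outside $\mathcal G$. By Eq. (6) and Hermiticity, $[W,h_p\mathcal A_p]$ has no Kossakowski part. It has no Hamiltonian part either, so it vanishes. These sectors are therefore fixed by $S_{\theta x}$.

Let $L'$ be the sum of the remaining sectors. Let $\Lambda$ be left multiplication by a Pauli string $O$ that commutes with $\mathcal G$. Both $L'$ and $[W,L']$ have all their labels in $\mathcal G$, so both commute with $\Lambda$. The map $W'=\Lambda W\Lambda^{-1}$ is Pauli diagonal, and $[W',L']=[W,L']$. Thus $W'-W$ commutes with both $W$ and $L'$, and

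$$
\Lambda e^{\theta W}L'e^{-\theta W}\Lambda^{-1}=e^{\theta W'}L'e^{-\theta W'}=e^{\theta W}L'e^{-\theta W}.
$$

Conjugation by $\Lambda$ reverses the sign of $P_a(\cdot)P_b$ when $P_a$ anticommutes with $O$. Varying $O$ shows that $\widetilde C(\theta x)_{ab}=0$ for $a\notin\mathcal G$. So $x$ has depth zero. Theorem 1(ii) and Lemma 3(a) prove part (a).

*Lower bound in part (b).* Since $\ell_P\not\equiv0$, the label $P$ lies in $\mathcal G$. Put $\Pi=\Pi_{\mathcal B_0}$. The skew-adjoint map $\mathcal A_P$ annihilates the range of $\Pi$, so $\mathcal A_P=\Pi^\perp\mathcal A_P\Pi^\perp$.

The generators $L_0$ and $L_0+\theta\mathcal A_P$ have the same $\Gamma$, and $\Gamma\succeq c\Pi^\perp$ for some $c>0$ by Eq. (B1). Every forward or backward controlled trajectory of either generator therefore obeys $\int\|\Pi^\perp X\|^2dt\le\|X(0)\|^2/(2c)$. As in Eq. (B6), outcome probabilities differ by $O(\theta)$, uniformly in the controls. The testing argument of Appendix B, with $\theta$ a small multiple of $N^{-1/2}$, gives $\mathcal R(N,\infty)\gtrsim N^{-1/2}$.

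*Upper bound in part (b).* By assumption, $\ell_P$ vanishes on the subspace of $\ker D$ defined by Eq. (6). Hence $|\ell_P(z)|\lesssim\max_{a}\max_{b\notin\mathcal G}|C_1(z)_{ab}|$ on $\ker D$. The corresponding entries of $C_0$ vanish. Equation (A1) and $|C_{ab}|^2\le C_{aa}C_{bb}$ thus give, for every candidate,

$$
|h_P-h_{P,0}|\lesssim\delta+\max_{b\notin\mathcal G}\sqrt{C_{bb}}. \tag{D1}
$$

For each $b\notin\mathcal G$, choose a Pauli string $O$ that commutes with $\mathcal G$ and anticommutes with $P_b$. Use the echo with $U=Q=O$ and with $\mathcal T$ the full Pauli group. Its mean is $a_Ob_Of^m$, where $f=\langle O,\Phi(O)\rangle$.

Write $L_0=L_++L_-$, where $L_-$ contains the Hamiltonian terms that anticommute with $O$. Then $\operatorname{Ad}_OL_0\operatorname{Ad}_O=L_+-L_-$. Also $L_+(O)=L_+^\dagger(O)=0$, by unitality. The reference cycle is

$$
\Phi_0=\mathrm{id}+2\tau L_++\tau^2\big(2L_+^2+[L_+,L_-]\big)+O(\tau^3).
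$$

Each displayed correction begins or ends with $L_+$, so $1-f_0\lesssim\tau^3$. With $\tau=c_0m^{-1/3}$ and $c_0$ small, the reference mean is at least $l/2$.

A candidate whose mean is within $l/8$ of it has $|f|^m\ge l/8$, and hence $1-|f|\lesssim1/m$. If $C_{bb}>0$, apply Lemma 2 with $e=b$, $R=P_b$, $u=O$ and $v=\operatorname{sgn}(f)O$. Since $\langle P_b,V_b\rangle=\sqrt{C_{bb}}$,

$$
\sqrt{C_{bb}}\lesssim\tau+(m\tau)^{-1/2}\lesssim m^{-1/3}.
$$

Together with Eq. (D1), this is Eq. (C5) with $\kappa=1/3$. Lemma 3(b) proves the upper bound. The last assertion of the theorem follows from Theorem 1(iii). ∎

### 2. Proof of Corollary 1

The $ZZ$ sector transforms by Eq. (A2) with $h=1/10$ and $k=1/100$. The $ZX$ sector follows from the same equation with $h=J$ and $k=0$, after a Hadamard conjugation on the second qubit.

If $\widetilde C(x)\succeq0$, the rows of unoccupied labels vanish. The entry $(XX,YY)$ gives $\phi=0$. The entry $(YI,XZ)$ then gives

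$$
\sinh(\psi/2)\,\big[2k\sinh(\psi/2)+h\cosh(\psi/2)\big]=0.
$$

Since $h>2k$, this forces $\psi=0$ and proves (R1). The matrix $D(x)$ has zero diagonal, which proves (R2).

Next, $D(x)=0$ requires $\phi=0$ because of the entry $(XX,YY)$. Conversely, when $\phi=0$, every nonzero entry of $C_1(x)$ involves one of the occupied labels $XI,YI,ZI$. Hence $\ker D=\{\phi=0\}$. For $u\in\ker D$ with $\psi\ne0$, the $(XZ,XZ)$ entry of $D(v)+Q_2(u)$ is at most $-10(h\psi/4)^2$ for every $v$. This proves (R3).

Since $\ell_{ZZ}=k\psi$, the witnesses are the directions with $\phi=0\ne\psi$. One of them is $x_s=\mathbf 1\{1\in s\}$, which has depth at most one by Proposition 1.

The group $\mathcal G$ consists of the labels with second factor $I$ or $Z$. At $\phi=0$, all entries in the $ZZ$ sector have labels in $\mathcal G$. The $ZX$ sector is absent when $J=0$. Otherwise it contains $C_1(x)_{YI,XX}=-J\psi/4$, and $XX\notin\mathcal G$. A witness is therefore confined exactly when $J=0$, and Theorem 2 gives Eq. (9). ∎

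## Appendix E: Proof for the chain

We verify regularity, bound the depth, and construct the echo for Theorem 3. Let $x^*$ denote the direction $x^*_s=\mathbf 1\{1\in s\}$.

### 1. Regularity

The occupied labels are $X_1$, $Y_1Z_2$, $Z_2$, and $Z_1\xi_j$ for $j\ge r$. The nonidentity sectors present in $L_0$ are $P=Z_1Z_2$ and the bonds $p\propto\xi_j\xi_{j+1}$.

*Bond sectors.* The maps $S_x\mathcal A_pS_x^{-1}$ and $[W(x),\mathcal A_p]$ commute with single-qubit Clifford conjugations on qubits 1 and 2. Each of their Kossakowski entries joins two labels with the same restriction to these qubits. That restriction can be rotated to one of $II,YI,IX,XX$, and no occupied label has such a restriction. Thus every entry equals, up to sign, an entry between two unoccupied labels.

If $D(x)=0$, it follows that $[W(x),\mathcal A_p]$ has no Kossakowski part, so it vanishes. If $\widetilde C(x)\succeq0$, it follows that $S_x\mathcal A_pS_x^{-1}=c\mathcal A_p$ for some $c$. A gauge transformation multiplies transposed entries by reciprocal positive numbers, so $c=1$.

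*The target sector.* This sector is the two-qubit map of Eq. (A2) with $h=0$ and $k=1/2$, tensored with the identity. Its transfer matrix has zero row and column at $II$. For each Pauli string $Q$ on qubits $3,\dots,n$, with support $s$, the gauge acts on the block of operators $Y\otimes Q$ with parameters

$$
\phi_Q=x_{\{1,2\}\cup s}-x_{\{1\}\cup s},\qquad \psi_Q=x_{\{1,2\}\cup s}-x_{\{2\}\cup s}.
$$

The projection onto $Q$ is $4^{-\nu}\sum_R\epsilon_{RQ}\operatorname{Ad}_R$, where $RQR=\epsilon_{RQ}Q$. Write $\mathsf F_R[g]=4^{-\nu}\sum_Q\epsilon_{RQ}g_Q$ for the corresponding invertible Walsh transform. Equation (A2), together with $\chi_{ZZ,II}=-i\widetilde h_{ZZ}/2$, gives

$$
\begin{aligned}
\widetilde C_{XX\otimes R,\,YY\otimes R}&=-\tfrac i4\mathsf F_R[\sinh\phi],\\
\widetilde C_{ZI\otimes R,\,IZ\otimes R}&=\tfrac i4\mathsf F_R[\sinh\psi],\\
\widetilde C_{ZZ\otimes R,\,II\otimes R}&=-\tfrac i4\mathsf F_R[\sinh\psi]\qquad(R\ne I).
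\end{aligned}\tag{E1}
$$

Every entry in the first two lines has at least one unoccupied label. Positivity therefore forces $\phi_Q=\psi_Q=0$ for all $Q$. With the bond sectors, this proves (R1).

In the first and third lines, both labels are unoccupied. Linearizing shows that $D(x)=0$ forces $\phi_Q=0$ and makes $\psi_Q$ a constant $\psi$. Thus

$$
D(x)=0\quad\Longrightarrow\quad[W(x),L_0]=\psi\,[W(x^*),L_0]. \tag{E2}
$$

By Eq. (A2), $\ell_P(x^*)=1/2$, and the only nonzero entries of $C_1(x^*)$ are $C_1(x^*)_{Z_1,Z_2}=i/4$ and its conjugate. Since $Z_2$ is orthogonal to $\ker C_0$, we have $D(x^*)=0$. So $x^*$ is a witness.

The unoccupied labels and $X_1-Y_1Z_2$ form an orthogonal basis of $\ker C_0$. For every $x$, the diagonal of $C_1(x)$ vanishes. So does $C_1(x)_{X_1,Y_1Z_2}$, by Eq. (A2) with $h=0$. Hence $D(x)$ has zero diagonal in this basis, which proves (R2). The $(Z_1,Z_1)$ entry of $D(v)+Q_2(x^*)$ equals $-1/16$ for every $v$. With Eq. (E2), this proves (R3).

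### 2. Depth of the witness

For $0\le j\le r$,

$$
-i[H_0,\xi_j]=\xi_{j-1}-\xi_{j+1}, \tag{E3}
$$

where terms with indices outside $0,\dots,r$ are omitted. Starting from the jump $Z_1\xi_r$, we find that $\mathcal B_r$ contains $Z_1\xi_j$ for all $0\le j\le2\nu$. The product of these $2\nu+1$ operators is proportional to $Z_1$. So $\mathcal B_r$ contains $Z_1$ and every $\xi_j$.

It also contains $Z_2$, $V$, and $Z_1Z_2V\propto X_1-Y_1Z_2$, and hence $X_1$. It therefore contains the span $\mathcal B$ of all Pauli strings that commute with $Z_2$. By Eq. (A2) at $\phi=0$, every label of $\widetilde C(\theta x^*)$ lies in $\mathcal B$. The witness has depth at most $r$, and Theorem 1(iii) gives the lower bound in Eq. (12).

### 3. The echo

Let $U$ be the Pauli string proportional to the product of the $\xi_j$ with odd $j\le r$. Let $Q=X_1\xi_0$, and let $\mathcal T$ consist of the labels that commute with $Z_1Z_2$.

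This twirl retains only transfer entries whose two labels have product $I$ or $Z_1Z_2$. For every candidate, $\bar\Phi$ therefore preserves the real plane

$$
\mathcal S=\operatorname{span}\{X_1\xi_0,\ Y_1Z_2\xi_0\}.
$$

It acts there as the compression $F$ of $\Phi$ to $\mathcal S$. The echo mean is $a_Qb_Q\langle Q,F^mQ\rangle$. Every unit vector of $\mathcal S$ is a Hermitian unitary that anticommutes with $Z_1$.

*The reference echo survives.* Conjugation by $U$ reverses $H_0$ and maps each jump to plus or minus itself. Hence $\Phi_0=(e^{\tau L_0})^\dagger e^{\tau L_0}$, and $F_0\succeq0$.

The map $\operatorname{Ad}_V$ commutes with $L_0$ and $L_0^\dagger$. On $\mathcal S$ it has eigenvalue $+1$ on $V\xi_0$ and $-1$ on the orthogonal direction. So $V\xi_0$ is an eigenvector of $F_0$, with eigenvalue

$$
f_0=\|e^{\tau L_0}(V\xi_0)\|^2=1-2\int_0^\tau\|\Gamma^{1/2}e^{tL_0}(V\xi_0)\|^2dt.
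$$

Each $V\xi_j$ with $j<r$ commutes with all jumps. Equation (E3) then gives $\Gamma L_0^k(V\xi_0)=0$ for $k<r$, and consequently $1-f_0\lesssim\tau^{2r+1}$.

Take $\tau=c_0m^{-1/(2r+1)}$ with $c_0$ small, so that $f_0^m\ge1/2$. Since $\langle Q,V\xi_0\rangle^2=1/2$ and $F_0\succeq0$, the reference mean is at least $l/4$.

*A surviving echo bounds the target.* A candidate whose mean is within $l/8$ of the reference mean has $\|F\|_{2\to2}^m\ge l/8$. There are thus unit vectors $u,v\in\mathcal S$ with $1-\langle v,\Phi(u)\rangle\lesssim1/m$.

We may assume that $\delta$ is below a small constant. By Eqs. (A1) and (E2), $L=L_0+\theta[W(x^*),L_0]+O(\delta)$ for some $\theta=O(\sqrt\delta)$. Therefore

$$
h_P=\theta/2+O(\delta),\qquad C_{Z_1,Z_2}=i\theta/4+O(\delta),\qquad C_{Z_2,Z_2}=1+O(\delta).
$$

For $e=Z_2$, we have $V_e=Z_2+O(|\theta|+\delta)$. Also $K=K_0+O(|\theta|+\delta)$, where $K_0$ is $-iH_0$ plus a scalar and so commutes with $Z_2$. It follows that $\|[K,V_e]\|\lesssim|\theta|+\delta$. Lemma 2 with $R=Z_1$ now gives

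$$
|\theta|\lesssim\delta+\tau(|\theta|+\delta)+(m\tau)^{-1/2},
$$

with a constant independent of $c_0$. For $c_0$ small enough, the term $\tau|\theta|$ can be absorbed on the left. Since $h_{P,0}=0$, we obtain

$$
|h_P-h_{P,0}|\lesssim\delta+m^{-r/(2r+1)}.
$$

Lemma 3(b) yields $\mathcal R(N,M)\lesssim N^{-1/2}+M^{-r/(2r+1)}$. This is the upper bound in Eq. (12) when $N\ge M^{2r/(2r+1)}$. ∎

---

[1] H.-Y. Huang, Y. Tong, D. Fang, and Y. Su, Learning many-body Hamiltonians with Heisenberg-limited scaling, Phys. Rev. Lett. **130**, 200403 (2023).

[2] D. Stilck França, L. A. Markovich, V. V. Dobrovitski, A. H. Werner, and J. Borregaard, Efficient and robust estimation of many-qubit Hamiltonians, Nat. Commun. **15**, 311 (2024).

[3] E. Nielsen, J. K. Gamble, K. Rudinger, T. Scholten, K. Young, and R. Blume-Kohout, Gate set tomography, Quantum **5**, 557 (2021).

[4] S. Chen, Y. Liu, M. Otten, A. Seif, B. Fefferman, and L. Jiang, The learnability of Pauli noise, Nat. Commun. **14**, 52 (2023).

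[5] S. T. Flammia, S. D. Sinha, and Y. Tong, Gauge freedom and efficient algorithms for Lindbladian learning (2026), arXiv:2609.35265.

[6] Z. Xu, G. Liu, and S. Chen, SPAM-robust learnability of quantum dynamics (2026), arXiv:2611.05561.

[7] Y. Pan, M. H. Tsai, H. Jiang, J. Chen, W. Zhang, I. Lyngaas, Y. Wang, and T. Liu, Precision limits of Hamiltonian learning for quantum processors under calibration uncertainty, Research Square preprint (2026), doi:10.21203/rs.3.rs-11695581/v1.

[8] L. Viola, E. Knill, and S. Lloyd, Dynamical decoupling of open quantum systems, Phys. Rev. Lett. **82**, 2417 (1999).

[9] C. Arenz, R. Hillier, M. Fraas, and D. Burgarth, Distinguishing decoherence from alternative quantum theories by dynamical decoupling, arXiv:1405.7644.

[10] G. de Lange, Z. H. Wang, D. Ristè, V. V. Dobrovitski, and R. Hanson, Universal dynamical decoupling of a single solid-state spin from a spin bath, Science **330**, 60 (2010).

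[11] K. Khodjasteh, T. Erdélyi, and L. Viola, Limits on preserving quantum coherence using multi-pulse control, arXiv:1009.1810.

[12] F. Achleitner, A. Arnold, and E. A. Carlen, The hypocoercivity index for the short time behavior of linear time-invariant ODE systems, arXiv:2109.10784.

[13] R. Schubert and T. Plastow, Decoherence time scales and the Hörmander condition, arXiv:2307.08799.

[14] S. Zhou, M. Zhang, J. Preskill, and L. Jiang, Achieving the Heisenberg limit in quantum metrology using quantum error correction, Nat. Commun. **9**, 78 (2018).

[15] T. Kato, Wave operators and similarity for some non-selfadjoint operators, Math. Ann. **162**, 258 (1966).

[16] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. **58**, 13 (1963).

[17] S. Kimmel, G. H. Low, and T. J. Yoder, Robust calibration of a universal single-qubit gate set via robust phase estimation, Phys. Rev. A **92**, 062315 (2015).
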